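# Sharp Gaussian Approximation for the Gibbs Posterior with Nonadditive Empirical Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for the Gibbs posterior need few assumptions, whereas its distribution theory has relied on identification, smoothness or Donsker conditions. We show that these conditions can be dropped. Consider the generalized method of moments (GMM) with $k$ sub-Gaussian moments, any parameter space and any prior. The law of a posterior draw, and hence of its risk, is within $C(F+k)^{3/2}/\sqrt n$ in total variation of the law obtained when the sample moments are replaced by a Gaussian process. Here $F$ is the prior mass term that already appears in risk bounds. No approximation based on the mean and covariance functions can have a better rate. We deduce an explicit limit law for the risk in partially identified models, and identification-robust tests that are asymptotically exact for every prior with $o(n^{1/3})$ moments. The same general inequalities give the distribution of the ranking risk under model selection.

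## 1 Introduction

Given data $\boldsymbol D=(D_1,\dots,D_n)$, an empirical risk $R_n$ and a prior $\pi$ on a parameter space $\Theta$, the Gibbs posterior is

$$Q(\mathrm d\theta)=\frac{e^{-\lambda R_n(\theta)}\pi(\mathrm d\theta)}{\int_\Theta e^{-\lambda R_n(\theta')}\pi(\mathrm d\theta')}.\tag{1}$$

We take $\lambda=n\psi$ with a fixed inverse temperature $\psi>0$. We write $\tilde\theta$ for a draw from $Q$, and $PQ$ for its law after averaging over the data.

Li, Jiang and Tanner (2014) bounded the theoretical risk $R(\tilde\theta)$ when $R_n$ is not a sum of independent terms. Their argument needs no identification. They observed that this generality has a cost: it yields the order of the risk, while its distribution had been obtained only under the stronger conditions of the econometric literature.

Every distribution theory known to us restricts how the criterion varies with $\theta$. Chernozhukov and Hong (2003) and Belloni and Chernozhukov (2009) assume point identification and a local quadratic expansion. Jiang (2017) and Chen, Christensen and Tamer (2018) allow partial identification, given a well-behaved reduced form. Watanabe (2009) treats singular likelihood models that are analytic. Andrews and Mikusheva (2016, 2022) allow arbitrarily weak identification, but fix the number of moments and assume a functional central limit theorem. For singular models with general losses, the recent results of Wang and Yang (2026) are again risk bounds.

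We show that the prior mass term that controls the size of the risk also controls a Gaussian approximation to its whole distribution. Our contributions are as follows.

1. We prove general inequalities comparing $PQ$ with its Gaussian counterpart, in total variation and in relative error for rare events. Each condition concerns one value of $\theta$ at a time. No topology, dimension, envelope or entropy enters.

2. For GMM we obtain the rate $(F+k)^{3/2}/\sqrt n$ and prove that it is sharp. When $F\gg n^{1/3}$, two data laws with the same mean and covariance functions can give asymptotically disjoint distributions of the risk.

3. We give an explicit limit law for the GMM risk that requires no continuity in $\theta$. We also prove that the quasi-Bayesian conditional test of Andrews and Mikusheva, slightly regularized, keeps its Gaussian size and power without a Donsker condition and with a growing number of moments.

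4. We obtain the same rate for the ranking risk, including the joint law of the selected model and its coefficients.

The comparison technique has a long history. Carmona and Hu (2006) and Auffinger and Chen (2016) proved universality of free energies and Gibbs averages in spin glasses. Mossel, O'Donnell and Oleszkiewicz (2010) expressed invariance principles through influences. We use the interpolation for locally dependent sums of Röllin (2013). The closest statistical precedent is the soft-maximum argument of Chernozhukov, Chetverikov and Kato (2013), whose bounds depend on the number of coordinates. What we add is to keep every remainder as a posterior average of a pointwise quantity, and to bound that average by a change of measure in the manner of Zhang (2006) and Catoni (2007). This removes the size of $\Theta$ from the problem.

We use the two nonadditive examples of Li et al. (2014).

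1. *GMM.* For a moment function $g(D,\theta)\in\Re^k$, let $\bar g(\theta)=n^{-1}\sum_i g(D_i,\theta)$ and

$$R_n(\theta)=\|\bar g(\theta)\|^2,\qquad R(\theta)=\|\mathrm E\,\bar g(\theta)\|^2.\tag{2}$$

A nonrandom weight matrix can be absorbed into $g$.

2. *Ranking.* For iid $D_i=(X_i,Y_i)$ and antisymmetric rules $r(x,x';\theta)$, let

$$R_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\mathbf 1\{(Y_i-Y_j)\,r(X_i,X_j;\theta)<0\},\qquad R(\theta)=\mathrm E R_n(\theta).\tag{3}$$

Section 2 gives the general inequalities. Section 3 applies them to the GMM risk, Section 4 to inference, and Section 5 to ranking. Section 6 discusses limitations. The proofs for Sections 3–5 are in the appendix.

## 2 General inequalities for Gaussian approximation

Let $D_1,\dots,D_n$ be independent. Call a nonempty set $I\subset\{1,\dots,n\}$ with at most $r_0$ elements an *interaction*. For each interaction, let $\xi_I(\theta)\in\Re^k$ be a function of $\theta$ and $(D_i)_{i\in I}$, possibly zero, with mean zero and finite moments of all orders. Put $S(\theta)=\sum_I\xi_I(\theta)$. We consider risks for which, up to a term free of $\theta$,

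$$\lambda R_n(\theta)=H_\theta(S(\theta)),\qquad H_\theta(s)=H_\theta(0)+\ell_\theta^\top s+\|W_\theta s\|^2,$$

with nonrandom coefficients. Additive risks have $r_0=1$ and $W_\theta=0$. GMM has $W_\theta\neq0$, and ranking has $r_0=2$.

Let $G$ be a centered Gaussian process with the covariance function of $S$, independent of the data.[1] For $t\in[0,1]$ define

$$S_t=\sqrt t\,S+\sqrt{1-t}\,G,\qquad Z_t(\pi)=\int e^{-H_\theta(S_t(\theta))}\pi(\mathrm d\theta),$$

and let $Q_t$ be the corresponding Gibbs measure. Thus $Q_1=Q$. We call $Q^G=Q_0$ the *Gaussian posterior*.

Let $\xi'_I$ be computed from an independent copy of the data. For given $\theta$ and $t$, write $\nabla H=\nabla H_\theta(S_t(\theta))$. The *influence* of observation $i$ is $\Gamma_i=a_i+b_i+b_i^2$, where

$$a_i=\sum_{I\ni i}\big(|\nabla H^\top\xi_I|+|\nabla H^\top\xi'_I|\big),\qquad b_i=\sum_{I\ni i}\big(\|W_\theta\xi_I\|+\|W_\theta\xi'_I\|\big).$$

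**Proposition 1.** *Let $M(\theta)\ge0$ be nonrandom, and let $K,d\ge1$. Suppose that for each $\theta$ and $t$ there is a random variable $T\ge1$ with $\mathrm Ee^T\le e^d$ such that, with $V=M(\theta)+T$,*

*(A1) $\;V/K-T\le H_\theta(S_t(\theta))\le KV$;*

*(A2) $\;\max_i\Gamma_i\le K(1+V/\sqrt n)$ and $\sum_i\Gamma_i^3\le Kn^{-1/2}V^{3/2}e^{V/\sqrt n}$.*

*Define*

$$F(\pi)=-\log\int e^{-M(\theta)}\pi(\mathrm d\theta),\qquad J=F(\pi)+d.$$

*Then the following hold, with $C$ depending only on $K$ and $r_0$.*

*(i) For every measurable $A\subset\Theta$ and every $u\ge0$ with $J+u\le\sqrt n$,*

$$\left|\log\frac{PQ(A)+e^{-u}}{PQ^G(A)+e^{-u}}\right|\le \frac{C(J+u)^{3/2}}{\sqrt n}.\tag{4}$$

*(ii) For every $n$,*

$$\sup_A|PQ(A)-PQ^G(A)|\le \frac{CJ^{3/2}}{\sqrt n}.\tag{5}$$

*(iii) Let $\pi_1,\dots,\pi_L$ be priors, and now let $J=d+\max_lF(\pi_l)$. If $\varphi:\Re^L\to\Re$ and its partial derivatives up to order three are bounded by 1, then*

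$$\big|\mathrm E\varphi\big((\log Z_1(\pi_l))_{l\le L}\big)-\mathrm E\varphi\big((\log Z_0(\pi_l))_{l\le L}\big)\big|\le \frac{CJ^{3/2}}{\sqrt n},$$

*where $C$ may also depend on $L$.*

**Remark 1.** In the applications, $M$ is $n$ times the excess risk. Condition (A1) then resembles the coverage interval of Li et al. (2014, Proposition 1). Their interval must hold simultaneously for all $\theta$. Here its radius $T$ is random, and is controlled for each $\theta$ separately.

**Remark 2.** For every $x>0$ we have $F(\pi)\le x-\log\pi(M\le x)$. So $F/n$ is at most the usual sum of an approximation error and a prior mass penalty. The error in (5) is small when $J=o(n^{1/3})$.

**Proof of Proposition 1:**

Part (ii) follows from (i) with $u=0$ when $J\le\sqrt n$, and is trivial otherwise. Part (iii) is also trivial when $J>\sqrt n$. The left side of (4) is at most $1+u$, so we may assume throughout that $n$ exceeds a constant.

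*Step 1: the size of $V$ under the posterior.* Let $N=\int e^{V/K-H_\theta(S_t(\theta))}\,\mathrm d\pi$. By (A1), $\mathrm EN\le e^d$. Let $\bar\pi$ be the probability measure proportional to $e^{-M}\pi$. By (A1) and Jensen's inequality,

$$Z_t(\pi)^{1/K}\ge\int e^{-V}\mathrm d\pi=e^{-F(\pi)}\bar\pi(e^{-T})\ge \frac{e^{-F(\pi)}}{\bar\pi(e^T)}.$$

Hence $\mathrm EZ_t(\pi)^{-1/K}\le e^J$. With $c=1/\{K(K+1)\}$, the inequalities of Jensen and Hölder give

$$\mathrm E\,Q_t(e^{cV})\le \mathrm E\big[(N/Z_t(\pi))^{1/(K+1)}\big]\le e^J.\tag{6}$$

*Step 2: reduction to finite $\Theta$.* Replace each prior by the empirical measure of an iid sequence drawn from it. For almost every sequence, the values of $F$ converge. By the strong law and Fubini's theorem, the integrals of $e^{-H}$ over $A$ and over $\Theta$ also converge almost surely, at $t=0$ and $t=1$. By bounded convergence, it suffices to prove (i) and (iii) for finite $\Theta$ and $J+u\le2\sqrt n$, with constants that do not depend on $|\Theta|$.

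For a field $s=(s(\theta))_{\theta\in\Theta}$, put

$$z_l(s)=\int e^{-H_\theta(s(\theta))}\mathrm d\pi_l,\qquad \Phi(s)=\varphi(\log z_1(s),\dots,\log z_L(s)).$$

For (i) we may assume $\pi(A)>0$. We then take $\pi_1$ to be the restriction of $\pi$ to $A$, $\pi_2=\pi$ and $\varphi(x)=e^{x_1-x_2}$, so that $\Phi(S_t)=Q_t(A)$. In both cases the derivatives of $\Phi$ grow at most polynomially, which justifies the operations below.

*Step 3: interpolation.* For $0<t<1$, Gaussian integration by parts gives

$$2\frac{\mathrm d}{\mathrm dt}\mathrm E\Phi(S_t)=\frac1{\sqrt t}\sum_{I_1}\mathrm E\,\nabla\Phi(S_t)[\xi_{I_1}]-\sum_{I_1\cap I_2\ne\emptyset}\mathrm E\,\nabla^2\Phi(S_t)[\xi'_{I_1},\xi'_{I_2}].$$

For a set $I$ of observations, let $y_I=\sqrt t\sum_{I'\cap I\neq\emptyset}\xi_{I'}$. The field $S_t-y_I$ is independent of $(D_i)_{i\in I}$. Therefore $\mathrm E\nabla\Phi(S_t-y_{I_1})[\xi_{I_1}]=0$, and the first term on the right equals

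$$\sum_{I_1\cap I_2\ne\emptyset}\int_0^1\mathrm E\,\nabla^2\Phi(S_t-xy_{I_1})[\xi_{I_1},\xi_{I_2}]\,\mathrm dx.$$

By the same independence, the primed and unprimed terms have equal expectations if both Hessians are evaluated at $S_t-y_{I_1\cup I_2}$. Moving both Hessians to that point gives

$$\Big|\frac{\mathrm d}{\mathrm dt}\mathrm E\Phi(S_t)\Big|\le \mathrm E\sum_{I_1,I_2,I_3}\ \sup_{y,x_1,x_2,x_3}\big|\nabla^3\Phi(S_t-y)[x_1,x_2,x_3]\big|.\tag{7}$$

The sum is over triples in which $I_2$ meets $I_1$ and $I_3$ meets $I_1\cup I_2$. In the supremum, $x_j\in\{\xi_{I_j},\xi'_{I_j}\}$, and $y$ is a combination, with coefficients in $[0,1]$, of the $\xi_I$ for which $I$ meets $I_1\cup I_2$.

*Step 4: the third derivatives.* Let $\mu_l$ be the Gibbs measure at $S_t$ with prior $\pi_l$, and let $\nu=L^{-1}\sum_l\mu_l$. Define

$$\gamma_I(\theta)=|\nabla H^\top\xi_I|+|\nabla H^\top\xi'_I|+\|W_\theta\xi_I\|+\|W_\theta\xi'_I\|,$$

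so that $\sum_{I\ni i}\gamma_I\le\Gamma_i$. By (A2), every $y$ in (7) satisfies, at each $\theta$,

$$|\nabla H^\top y|+\|W_\theta y\|+\|W_\theta y\|^2\le w:=C(1+V/\sqrt n).$$

Thus $H_\theta$ changes by at most $w$ between $S_t$ and $S_t-y$. At $S_t-y$, its derivative in direction $x_j$ is at most $2e^w\gamma_{I_j}$ in absolute value. Its second derivatives are at most $2\gamma_{I_j}\gamma_{I_{j'}}$, and its third derivatives vanish. Also $z_l(S_t)/z_l(S_t-y)\le\mu_l(e^w)$ by Jensen's inequality. So for nonempty $\beta\subset\{1,2,3\}$, the derivative $\partial_\beta$ in the directions $(x_j)_{j\in\beta}$ satisfies

$$\frac{|\partial_\beta z_l(S_t-y)|}{z_l(S_t-y)}\le C\,\nu(e^w)\,\nu\Big(e^{4w}\prod_{j\in\beta}\gamma_{I_j}\Big).\tag{8}$$

By the chain rule, $\nabla^3\Phi$ is a sum of boundedly many terms. Each is a constant times a partial derivative of $\varphi$, times a product of ratios $\partial_\beta z_l/z_l$ over the blocks of a partition of $\{1,2,3\}$. In (iii), the partial derivatives are at most 1 in absolute value. In (i), they equal $\pm\Phi(S_t-y)$, and $\Phi(S_t-y)\le4Q_t(A)\nu(e^w)^2$.

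We sum over triples before integrating over the parameters. Fix $\theta_1,\theta_2,\theta_3$, not necessarily distinct, and put $\bar\Gamma_i=\max_j\Gamma_i(\theta_j)$. The triples in which $I_1$ meets both other sets contribute

$$\sum\prod_{j=1}^3\gamma_{I_j}(\theta_j)\le\sum_{I_1}\gamma_{I_1}(\theta_1)\Big(\sum_{i\in I_1}\bar\Gamma_i\Big)^2\le r_0\sum_i\bar\Gamma_i^3\le r_0\sum_{j=1}^3\sum_i\Gamma_i(\theta_j)^3.$$

In the remaining triples $I_2$ meets both other sets, and the same bound applies. Put $\chi=Q_t(A)$ in (i) and $\chi=1$ in (iii). By (8) and (A2), the sum in (7) is at most

$$C\chi\,\nu(e^{4w})^7\,\nu\big(e^{4w}n^{-1/2}V^{3/2}e^{V/\sqrt n}\big).$$

All these integrands are nonnegative increasing functions of $V$. By Chebyshev's association inequality, the product of their integrals is at most the integral of their product. Hence

$$\Big|\frac{\mathrm d}{\mathrm dt}\mathrm E\Phi(S_t)\Big|\le C\,\mathrm E[\chi\,\nu(\Omega)],\qquad \Omega=n^{-1/2}V^{3/2}e^{CV/\sqrt n}.\tag{9}$$

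*Step 5: conclusion.* Put $\kappa=(J+u)^{3/2}/\sqrt n$ and $v_0=2(J+u)/c$. On $\{V\le v_0\}$ we have $\Omega\le C\kappa$. For large $n$ we have $\Omega\le Cn^{-1/2}e^{cV/2}$ everywhere, so (6) gives

$$\mathrm E\,Q_t(\Omega\mathbf 1\{V>v_0\})\le Cn^{-1/2}e^{J-cv_0/2}\le C\kappa e^{-u}.$$

Applying these two bounds to each $\pi_l$ with $u=0$, and integrating (9), proves (iii).

In case (i), $2\chi\nu(\Omega)=Q_t(\mathbf 1_A\Omega)+Q_t(A)Q_t(\Omega)$. Therefore $p(t)=\mathrm EQ_t(A)$ satisfies $|p'(t)|\le C\kappa\{p(t)+e^{-u}\}$. Integrating the derivative of $\log\{p(t)+e^{-u}\}$ proves (4). ■

## 3 Example: Distribution of GMM risk

For the risk (2), put $m(\theta)=\sqrt n\,\mathrm E\bar g(\theta)$. Let $\Sigma(\theta,\theta')$ be the covariance function of $\sqrt n\,\bar g$, and hence of $G$. Then

$$Q^G(\mathrm d\theta)\propto e^{-\psi\|m(\theta)+G(\theta)\|^2}\pi(\mathrm d\theta),\qquad F=-\log\int e^{-nR(\theta)}\pi(\mathrm d\theta).$$

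**Theorem 1.** *Suppose that the observations are independent and that*

*(M1) $\;\mathrm E\exp\{x^\top[g(D_i,\theta)-\mathrm Eg(D_i,\theta)]\}\le e^{\sigma^2\|x\|^2/2}$ for all $i$, $\theta$ and $x\in\Re^k$.*

*Then, for every parameter space and every prior, (4) and (5) hold with $J=F+2k$ and a constant depending only on $\sigma$ and $\psi$. In particular,*

$$\sup_x\big|PQ\{nR(\tilde\theta)\le x\}-PQ^G\{nR(\tilde\theta)\le x\}\big|\le\frac{C(F+k)^{3/2}}{\sqrt n}.$$

**Remark 3.** The moment equations may have one solution, many or none, and $\Theta$ may be infinite dimensional. For example, take the instrumental quantile moments $g=Z[\mathbf 1\{Y\le q(X,\theta)\}-\tau]$. Condition (M1) holds whenever the variables $x^\top Z$, $\|x\|=1$, have uniformly sub-Gaussian tails. The function $q$ need only be measurable, and $Y$ need not have a density. Stacking moments on a product parameter space extends the theorem to the joint law of any fixed number of draws.

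**Remark 4.** Li et al. (2014) have $k=p=\dim\theta$, and their conditions G1 and G4 give $F=O(p\log n)$. Under (M1), inequality (4) thus covers their whole range $p\log n=o(n^{1/2})$, without their entropy condition G5. The total variation error vanishes when $p\log n=o(n^{1/3})$. For comparison, the normal approximation of Belloni and Chernozhukov (2009) assumes identification and roughly $p=o(n^{1/4})$.

The next theorem shows that the exponent cannot be improved.

**Theorem 2.** *Let $k=1$, $\psi=1/2$, and $J_n\to\infty$ with $J_n\le\sqrt n$. There are uniformly bounded moment functions, priors with $F=J_n+O(1)$, and two iid data laws $P_+$ and $P_-$ with the following properties.*

*(i) Both laws give the same $m$ and $\Sigma$, and $\min_\theta R(\theta)=0$.*

*(ii) For a constant $c>0$,*

$$\log\frac{P_\pm Q\{R(\tilde\theta)>0\}}{P_\pm Q\{R(\tilde\theta)=0\}}=\pm(c+o(1))\frac{J_n^{3/2}}{\sqrt n}.$$

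**Remark 5.** Any approximation that uses the data law only through $m$ and $\Sigma$ must therefore have error at least of order $\min(1,J_n^{3/2}/\sqrt n)$ under one of the two laws. If $J_n\gg n^{1/3}$, then with probability tending to one the risk is positive under $P_+$ and zero under $P_-$.

The Gaussian law can often be computed. The next result concerns the equations $\mathrm Eg(D,\theta)=\tau$, whose solution set may be infinite dimensional.

**Proposition 2.** *Fix an iid model satisfying (M1) and a prior under which $\mu(\theta)=\mathrm Eg(D,\theta)$ has a density $f$ on $\Re^k$. Let $\pi_\tau$ be the prior conditional on $\mu(\theta)=\tau$. For Lebesgue-almost every $\tau$ with $f(\tau)>0$, a draw from the Gibbs posterior with moment function $g-\tau$ satisfies*

$$\sqrt n\,\{\mu(\tilde\theta)-\tau\}\ \Rightarrow\ \int N\Big(0,\ \Sigma(\theta,\theta)+\frac{\mathrm{Id}}{2\psi}\Big)\,\pi_\tau(\mathrm d\theta).$$

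*Hence $nR(\tilde\theta)$ converges in law to $\sum_{j\le k}\{\lambda_j(\theta)+1/(2\psi)\}N_j^2$. Here $\theta\sim\pi_\tau$, the $\lambda_j(\theta)$ are the eigenvalues of $\Sigma(\theta,\theta)$, and the $N_j$ are independent standard normal variables, independent of $\theta$.*

The exceptional null set may contain singular values of $\tau$ that are of interest. Theorem 1 applies at those values too.

## 4 General inference without identification

The law $PQ^G$ depends on the unknown function $m$. Andrews and Mikusheva (2016) remove this dependence by conditioning. We show that their device is valid for the Gibbs posterior in the generality of Theorem 1.

Let the data be iid, and consider the hypothesis $\mathrm Eg(D,\theta_0)=0$. Let $\hat\Sigma(\theta,\theta')$ be the sample covariance function of $g$, and put $\hat\Sigma_0=\hat\Sigma(\theta_0,\theta_0)$. Inverses are Moore–Penrose inverses. Fix an integer $B$, a level $\alpha$ with $\alpha(B+1)$ an integer, and a small $h>0$. Let $v>0$ be a tuning parameter.

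1. Put $\hat U_0=\sqrt n\,\bar g$. For independent $\zeta_1,\dots,\zeta_B\sim N(0,\mathrm{Id})$, put
$$\hat U_j(\theta)=\hat U_0(\theta)+\hat\Sigma(\theta,\theta_0)\hat\Sigma_0^{-1}\{\hat\Sigma_0^{1/2}\zeta_j-\hat U_0(\theta_0)\}.$$

2. For $j=0,\dots,B$, put $\hat H_j(\theta)=\psi\,\hat U_j(\theta)^\top\hat\Sigma(\theta,\theta)^{-1}\hat U_j(\theta)$ and
$$\hat T_j=\log\Big\{e^{-v}+e^{\hat H_j(\theta_0)}\int e^{-\hat H_j}\,\mathrm d\pi\Big\}.$$

3. Add independent $N(0,h^2)$ noise to each $\hat T_j$. Reject if the perturbed $\hat T_0$ is among the $\alpha(B+1)$ largest values.

The *Gaussian test* is the same procedure with $m+G$ in place of $\sqrt n\,\bar g$ and $\Sigma$ in place of $\hat\Sigma$.

**Theorem 3.** *Let the model, the prior, $\theta_0$, $k$ and $v$ vary arbitrarily with $n$. Suppose that (M1) holds with a fixed $\sigma$, and that*

*(M2) the eigenvalues of $\Sigma(\theta,\theta)$ are at least $\sigma^{-2}$ for all $\theta$;*

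*(M3) $k\le v$, $v\to\infty$ and $v^3/n\to0$.*

*(i) If $\mathrm Eg(D,\theta_0)=0$, the rejection probability tends to $\alpha$.*

*(ii) If $nR(\theta_0)\le v$, the rejection probability differs from that of the Gaussian test by $o(1)$.*

**Remark 6.** The test rejects when the posterior density at $\theta_0$, relative to the prior, is unusually small. With $\psi=1/2$, and without the floor $e^{-v}$ and the added noise, this is the statistic that Andrews and Mikusheva (2022) derive from a weighted average power criterion in the Gaussian experiment. What is new is that its size and power carry over without a functional central limit theorem or uniform consistency of $\hat\Sigma$.

**Remark 7.** Theorem 3 has no prior mass condition, because the floor acts as a small atom of the prior at $\theta_0$. Since the sequences are arbitrary, the conclusions are uniform over models and priors. Inverting the test gives a set that covers each point of the identified set with asymptotic probability $1-\alpha$.

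## 5 Example: Distribution of ranking risk with model selection

Consider the risk (3). Let $r^*$ be an antisymmetric reference rule with risk $R^*\le\inf_\theta R(\theta)$ and empirical risk $R_n^*$. For an independent covariate $X'$, put

$$\rho_\theta(x)=P\{\operatorname{sign}r(x,X';\theta)\ne\operatorname{sign}r^*(x,X')\}.$$

Now $G$ has the covariance function of $n\{R_n(\theta)-R_n^*\}$, and

$$Q^G(\mathrm d\theta)\propto e^{-\psi\{nR(\theta)+G(\theta)\}}\pi(\mathrm d\theta),\qquad F=-\log\int e^{-n\{R(\theta)-R^*\}}\pi(\mathrm d\theta).$$

**Theorem 4.** *Suppose that*

*(N1) $\;P\{\rho_\theta(X)>x\sqrt{R(\theta)-R^*}\}\le2e^{-x^2/(2\sigma^2)}$ for all $\theta$ and $x>0$.*

*There is $\psi_0>0$, depending only on $\sigma$, such that for $\psi\le\psi_0$, every class of rules and every prior, (4) and (5) hold with $J=F+2$. The constant depends only on $\sigma$ and $\psi$.*

**Remark 8.** When $\theta$ includes a model index, (5) approximates the joint law of the selected model, its coefficients and its risk. Selection need not be consistent, and small coefficients are allowed. If $r^*$ is a linear rule with $s$ active variables in the support of the prior, the prior mass calculation in Theorem 2 of Li et al. (2014) gives $F=O(s\log^3n)$ under their conditions R1–R3. The error then vanishes when $s\log^3n=o(n^{1/3})$.

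For Gaussian designs, (N1) follows from the bounded density condition of Clémençon, Lugosi and Vayatis (2008).

**Proposition 3.** *Let $Y$ be binary and let $X$ be Gaussian, with any dimension and a possibly singular covariance matrix. Suppose that $\eta(X)=P(Y=1\mid X)$ is a nondecreasing function of $X^\top b^*$ and has a density bounded by $\bar f$. Then (N1) holds for the rules $(x-x')^\top b$ with $\mathrm{Var}(X^\top b)>0$, with $r^*=(x-x')^\top b^*$ and $\sigma=C\bar f^{1/2}$ for an absolute constant $C$.*

## 6 Discussion

Up to a sharp threshold on the prior mass, the distribution of a GMM posterior draw is determined by the mean and covariance functions of the moments, however irregular the model. Several questions remain.

1. Condition (M1) bounds the tails in every direction. It does not follow from the variance and coordinatewise bounds G2–G3 of Li et al. (2014). The sharp threshold under heavier tails is not determined here.

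2. Proposition 1 allows summands that share independent inputs, such as functions of a moving window. It does not cover general mixing sequences.

3. Our constants depend on $\psi$, so the results do not extend to the exact minimizer of $R_n$. Theorem 4 also requires $\psi\le\psi_0$.

4. Theorem 2 concerns the law of the draw. We do not claim that the growth condition for the test in Theorem 3 is sharp.

## Notes

[1] Data and parameter spaces are standard Borel, and all functions of data and parameters are jointly measurable. To obtain a jointly measurable $G$, expand $S(\theta)$ in a fixed orthonormal basis of $L^2(P)$ and replace the basis elements by independent standard normal variables.

## Appendix

Constants $c$ and $C$ may change from line to line. They never depend on $n$, $k$, $\theta$ or $t$, except that $k$ is fixed in the proof of Proposition 2.

Call a nonnegative variable $U$ *$k$-regular* if $\mathrm Ee^{U/C}\le e^k$ for such a constant $C$. For $k\ge1$, this holds whenever $P\{U>C(k+x)\}\le2e^{-x}$ for all $x\ge0$. By convexity, a sum of boundedly many $k$-regular variables is $k$-regular.

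**Lemma 1.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent real variables with $P(|\varepsilon_i|>x)\le2e^{-x^2/2}$ for all $x\ge0$. Then, for every $x\ge0$,*

$$P\Big\{\Big(\sum_i|\varepsilon_i|^3\Big)^{1/3}>C(n^{1/3}+\sqrt x)\Big\}\le e^{-x}.$$

**Proof of Lemma 1:**

Let $N=(N_1,\dots,N_n)$ be standard normal, and let $\phi$ be the standard normal density. For $x\ge0$,

$$P\{|\varepsilon_i|>2(1+x)\}\le2e^{-2(1+x)^2}\le2\phi(1+x)\le P(|N_i|>x).$$

We can therefore couple the variables so that $|\varepsilon_i|\le2(1+|N_i|)$ for all $i$. The $\ell_3$ norm of $N$ is 1-Lipschitz in the Euclidean norm and has mean at most $Cn^{1/3}$. Gaussian concentration completes the proof. ■

**Proof of Theorem 1:**

Fix $\theta$ and $t$. Put $\varepsilon_i=g(D_i,\theta)-\mathrm Eg(D_i,\theta)$, and let $\varepsilon_{n+i}$ be its independent copy. In Proposition 1 take

$$\xi_{\{i\}}=\varepsilon_i/\sqrt n,\qquad H_\theta(s)=\psi\|m+s\|^2,\qquad M=\|m\|^2.$$

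Define $\Lambda=\sup_{\|x\|=1}(\sum_{i\le2n}|x^\top\varepsilon_i|^3)^{1/3}$. The unit sphere has a $1/2$-net with at most $5^k$ points, and the supremum of a seminorm is at most twice its maximum on this net. The vector $S_t$ satisfies the exponential bound in (M1). By Lemma 1 and union bounds,

$$U=\|S_t\|^2+(\Lambda-Cn^{1/3})_+^2+\Big(\max_{i\le2n}\|\varepsilon_i\|^2-C\log2n\Big)_+$$

is $k$-regular. Choose $C_*\ge1/\psi$ with $\mathrm Ee^{U/C_*}\le e^k$. Set $T=k+U/C_*$ and $d=2k$.

Condition (A1) follows from $H_\theta(S_t)\le2\psi(M+U)$ and

$$H_\theta(S_t)\ge\frac{\|m+S_t\|^2}{2C_*}\ge\frac{M/2-U}{2C_*}\ge\frac M{4C_*}-\frac T2.$$

For (A2), we have $\|\nabla H\|\le C\sqrt V$. Hence

$$\max_ia_i\le \frac{C(V+\log2n)}{\sqrt n},\qquad \max_ib_i^2\le \frac{C(V+\log2n)}n,$$

which gives the first inequality of (A2). Next, $\|\varepsilon\|^3\le\sqrt k\sum_{j\le k}|\varepsilon^{(j)}|^3$ for the coordinates $\varepsilon^{(j)}$ of any vector. So $\sum_i\|\varepsilon_i\|^3\le k^{3/2}\Lambda^3$. Since $k\le V$,

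$$\sum_i(a_i^3+b_i^3)\le C(V/n)^{3/2}\Lambda^3\le Cn^{-1/2}V^{3/2}\{1+(V/\sqrt n)^{3/2}\}.$$

Finally, $\sum_ib_i^6\le\max_ib_i^3\sum_ib_i^3$, and any fixed power of $1+V/\sqrt n$ is at most $Ce^{V/\sqrt n}$. This proves (A2). Nothing was assumed about $m$. ■

**Proof of Theorem 2:**

We use Richter's local limit theorem (Ibragimov and Linnik 1971, Chapter 7). Let $p_n$ be the density of the standardized sum of $n$ iid variables with a bounded continuous density, an exponential moment of their absolute value, and standardized third moment $\kappa_3$. For $1\le x=o(\sqrt n)$,

$$\log\frac{p_n(\pm x)}{\phi(x)}=\pm\frac{\kappa_3x^3}{6\sqrt n}+O\Big(\frac{x^4}n+\frac x{\sqrt n}\Big).\tag{A.1}$$

Let $\varepsilon$ be bounded, with mean 0, variance 1 and positive third moment. Under $P_\pm$, an observation $D=(D^{(1)},\dots,D^{(N)})$ consists of independent copies of $\pm\varepsilon$. Put $\Theta=\{0,\dots,N\}$, $a=2\sqrt{J_n}$, and

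$$g(D,0)=0,\qquad g(D,j)=D^{(j)}-a/\sqrt n\quad(j\ge1).$$

Then (i) holds. Let the prior give equal mass to $1,\dots,N$, with $\pi(0)/\{1-\pi(0)\}=2^{-1/2}e^{-J_n}$. Since $nR(j)=4J_n$ for $j\ge1$, we have $F=J_n+O(1)$.

Let $p_n$ correspond to the summands $(\varepsilon+\zeta)/\sqrt2$, with $\zeta$ an independent standard normal variable. These have $\kappa_3>0$. With $x=a/\sqrt2$, the convolution formula gives

$$\mathrm E_\pm e^{-nR_n(1)/2}=2^{-1/2}e^{-J_n}\,\frac{p_n(\pm x)}{\phi(x)}.$$

For fixed $n$, the weights $e^{-nR_n(j)/2}$, $j\ge1$, are iid. So the posterior odds of $\{R>0\}$ converge almost surely to $p_n(\pm x)/\phi(x)$ as $N\to\infty$. By bounded convergence, the odds under $P_\pm Q$ have the same limit. Choose $N$ so large that the log odds are within $1/n$ of their limits. Since $x=\sqrt{2J_n}\to\infty$ and $x=o(\sqrt n)$, (A.1) proves (ii). ■

**Proof of Proposition 2:**

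Regard $\varepsilon_\theta=g(\cdot,\theta)-\mu(\theta)$ as an element of the closed ball $\mathbb B$ of radius $\sigma\sqrt k$ in the separable space $L^2(P;\Re^k)$. Choose a countable convergence-determining family of bounded continuous functions $\varphi_j$ on $\mathbb B$, including the constant 1. Let $\tau$ have $f(\tau)>0$ and be a Lebesgue point of all the integrable functions

$$f_j(x)=f(x)\int\varphi_j(\varepsilon_\theta)\,\pi_x(\mathrm d\theta).$$

This excludes only a null subset of $\{f>0\}$. For each $c>0$ and each $j$,

$$\int e^{-c\|m\|^2}\,|f_j(\tau+m/\sqrt n)-f_j(\tau)|\,\mathrm dm\to0.\tag{A.2}$$

In particular $F=(k/2)\log n+O(1)$, so by Theorem 1 it suffices to treat $Q^G$.

Let $\Pi_n$ be $n^{k/2}$ times the prior law of $(\sqrt n\{\mu(\theta)-\tau\},\varepsilon_\theta)$. Let $\Pi$ be the product of $f(\tau)\,\mathrm dm$ and the law of $\varepsilon_\theta$ under $\pi_\tau$. Then $e^{-c\|m\|^2}\Pi_n$ converges weakly to $e^{-c\|m\|^2}\Pi$. Indeed, (A.2) gives convergence of both marginals, hence tightness, and it identifies the limit on product test functions.

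Index the Gaussian process by $\varepsilon\in\mathbb B$, and put $w(m,\varepsilon)=e^{-\psi\|m+G(\varepsilon)\|^2}$. The functions $\mathrm Ew(m,\varepsilon)$ and $\mathrm E[w(m,\varepsilon)w(m',\varepsilon')]$ are continuous. For some $c>0$, they are bounded by $Ce^{-c\|m\|^2}$ and $Ce^{-c\|m\|^2-c\|m'\|^2}$ respectively. Moreover,

$$z:=f(\tau)\int w(m,\varepsilon)\,\mathrm dm$$

is a positive constant that does not depend on $G(\varepsilon)$. Hence the first two moments of $z_n=\int w\,\mathrm d\Pi_n$ converge to $z$ and $z^2$, and $z_n\to z$ in $L^2$.

For a bounded continuous function $\varphi$ on $\Re^k$, it follows that

$$\mathrm E\,\frac{\int\varphi(m)w\,\mathrm d\Pi_n}{z_n}=\frac1z\int\varphi(m)\,\mathrm Ew\,\mathrm d\Pi_n+o(1)\ \to\ \int\mathrm E\varphi\Big(\frac{\zeta}{\sqrt{2\psi}}-G(\varepsilon_\theta)\Big)\pi_\tau(\mathrm d\theta),$$

where $\zeta\sim N(0,\mathrm{Id})$ is independent of $G$. This is the stated limit. ■

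**Proof of Theorem 3:**

In the Gaussian experiment, the residual from regressing $m+G$ on its value at $\theta_0$ is independent of that value. Under the hypothesis, that value is $N(0,\Sigma(\theta_0,\theta_0))$. The $B+1$ perturbed statistics are then exchangeable and almost surely distinct, so the Gaussian test has size exactly $\alpha$. It therefore suffices to prove (ii).

Given the $B+1$ statistics, the rejection probability is the convolution of an indicator with a Gaussian density. Its derivatives up to order three are bounded in terms of $B$ and $h$. Let $U_j,H_j,T_j$ be computed from the real data with $\Sigma$ in place of $\hat\Sigma$.

*Known covariance.* Condition on $\zeta_1,\dots,\zeta_B$. The vector $\Sigma(\theta,\theta)^{-1/2}U_j(\theta)$ is a nonrandom vector $m_j(\theta)$ plus $n^{-1/2}$ times a sum of independent centered vectors. By (M1) and (M2), these vectors satisfy (M1) with a constant depending only on $\sigma$. The proof of Theorem 1 thus verifies (A1) and (A2) on the parameter space $\{0,\dots,B\}\times\Theta$, with $M=\|m_j(\theta)\|^2$. Now

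$$T_j=\log\int e^{-H_j}\,\mathrm d(\pi+e^{-v}\delta_{\theta_0})-\log\int e^{-H_j}\,\mathrm d\delta_{\theta_0}.$$

After normalization, both priors have $F\le v+\log2+\|m_j(\theta_0)\|^2$. Also $\|m_0(\theta_0)\|^2\le Cv$, and $m_j(\theta_0)=\zeta_j$ for $j\ge1$. By Proposition 1(iii), the rejection probability based on the $T_j$ differs from that of the Gaussian test by at most

$$Cn^{-1/2}\,\mathrm E\Big(v+k+\sum_j\|\zeta_j\|^2\Big)^{3/2}\le Cv^{3/2}/\sqrt n\to0.$$

*Estimated covariance.* It remains to show that $\hat T_j-T_j\to0$ in probability. Choose $C_1$ so that, with probability tending to one, $H_j(\theta_0)\le C_1v/2$ for all $j$. On this event $\|U_0(\theta_0)\|^2$ and all the $\|\zeta_j\|^2$ are at most $Cv$. Put $C_2=2C_1+4$.

Call $\theta$ *good* if the sample covariance matrix of $(g(D,\theta),g(D,\theta_0))$ is within $\delta=C_3\sqrt{v/n}$ of the true one in operator norm. By Bernstein's inequality and a net argument, $C_3$ can be chosen so that each $\theta$ fails to be good with probability at most $e^{-C_2v}$. By Fubini's theorem and Markov's inequality, with probability tending to one, $\theta_0$ is good and the points that are not good have prior mass at most $e^{-C_2v/2}$.

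Work on these events, with $n$ large. Matrix inversion and the square root are Lipschitz on symmetric matrices with spectrum in a fixed compact subset of $(0,\infty)$. So for good $\theta$,

$$\big|\hat H_j(\theta)^{1/2}-H_j(\theta)^{1/2}\big|\le C\delta\{H_j(\theta)^{1/2}+v^{1/2}\}.$$

It follows that $\hat H_j(\theta_0)\le C_1v$, and that good points with $H_j>C_2v$ have $\hat H_j>C_2v/2$.

Discard those points, together with the points that are not good. They contribute at most $2e^{C_1v-C_2v/2}=2e^{-2v}$ to each of $e^{T_j}$ and $e^{\hat T_j}$, and both quantities retain the term $e^{-v}$. At the remaining points and at $\theta_0$, $|\hat H_j-H_j|\le C\delta v$. Therefore

$$|\hat T_j-T_j|\le Cv^{3/2}/\sqrt n+4e^{-v}\to0.\qquad ■$$

**Proof of Theorem 4:**

Fix $\theta$. Let $q(D,D')$ be the loss of rule $\theta$ on a pair minus the loss of $r^*$. Let $\Delta(X,X')$ be the indicator that the two rules have different signs. Then $q$ is symmetric and $|q|\le\Delta$. In Proposition 1 take

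$$M=n\{R(\theta)-R^*\},\qquad \xi_{\{i,j\}}=\frac{2\{q(D_i,D_j)-\mathrm Eq\}}{n-1},\qquad H_\theta(s)=\psi(M+s).$$

Hoeffding's decomposition gives $S=2\sum_i\bar q(D_i)+S^{(2)}$. Here $\bar q$ is centered and $|\bar q(D)|\le\rho_\theta(X)+\mathrm E\rho_\theta(X)$. By (N1), the linear part is sub-Gaussian with scale $C\sqrt M$.

The remainder $S^{(2)}$ is $n$ times a degenerate U-statistic of order two whose kernel is bounded by 4. Such a variable satisfies $P(|S^{(2)}|>x)\le Ce^{-cx}$ with absolute constants (Arcones and Giné 1993, Proposition 2.3). It follows also that $\mathrm{Var}\,G(\theta)\le C(M+1)$. Using $\sqrt M|x|\le M/4+x^2$, we obtain

$$|S_t|\le |S|+|G|\le M/2+U_1$$

for a 1-regular variable $U_1$.

Put $\hat\rho_i=(n-1)^{-1}\sum_{j\ne i}\Delta(X_i,X_j)$. Given $X_i$, this sum is binomial, so

$$\mathrm E\exp[(n-1)\{\hat\rho_i-2\rho_\theta(X_i)\}]\le1.$$

A union bound and Lemma 1 now give 1-regular variables $U_2,U_3$ with

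$$\max_i\{\hat\rho_i-2\rho_\theta(X_i)\}\le\frac{U_2+\log n}{n-1},\qquad \sum_i\rho_\theta(X_i)^3\le C(M/n)^{3/2}(n+U_3^{3/2}).$$

Let $U$ be the sum of $U_1,U_2,U_3$ and the versions of $U_2,U_3$ for the independent copy. Choose $C_*$, depending only on $\sigma$, with $\mathrm Ee^{U/C_*}\le e$. Set $T=1+U/C_*$, $d=2$ and $\psi_0=1/(2C_*)$. For $\psi\le\psi_0$,

$$\psi M/2-T/2\le H_\theta(S_t)\le CV,$$

which gives (A1).

Finally, $\Gamma_i\le2\psi\{\hat\rho_i+\hat\rho_i'+2\mathrm E\rho_\theta(X)\}\le8\psi$, and $\mathrm E\rho_\theta(X)\le C\sqrt{M/n}$. Hence

$$\sum_i\Gamma_i^3\le Cn^{-1/2}\Big\{M^{3/2}\Big(1+\frac{U^{3/2}}n\Big)+\Big(\frac{U+\log n}{\sqrt n}\Big)^3\Big\}\le Cn^{-1/2}V^{3/2}e^{V/\sqrt n}.$$

This is (A2). ■

**Proof of Proposition 3:**

Ties have probability zero, so $R(b)-R^*=\mathrm E[|\eta(X)-\eta(X')|\Delta(X,X')]$, with $\Delta$ as in the previous proof. For each $x$, the density bound gives

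$$\mathrm E[|\eta(x)-\eta(X')|\Delta(x,X')]\ge\int_0^\infty\{\rho_b(x)-2\bar fs\}_+\,\mathrm ds=\frac{\rho_b(x)^2}{4\bar f}.$$

Let $\omega$ be the arccosine of the correlation between $X^\top b$ and $X^\top b^*$. By rotational symmetry, $\mathrm E\rho_b(X)$ is $\omega$ divided by a straight angle, so it is at least $\omega/4$. Therefore $R(b)-R^*\ge\omega^2/(64\bar f)$.

If $\omega=0$, then $\rho_b(X)=0$ almost surely. If $\omega>1$, then $\rho_b(X)\le\omega$. Otherwise, write the two standardized indices as $N_1$ and $N_1\cos\omega+N_2\sin\omega$, with $N_1,N_2$ independent standard normal. The rules can disagree only if $|N_1-N_1'|\le|N_2-N_2'|\tan\omega$. Integrating first over $N_1'$ gives $\rho_b(X)\le2\omega(|N_2|+1)$. In each case (N1) follows. ■
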